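# The Noise Threshold of Online SVM Classification Based on Markov Sampling

Claude

*Autonomous unpublished manuscript*

***Abstract*— Markov sampling trains an online support vector machine (SVM) on candidates that are accepted or rejected according to their hinge loss under the current classifier. The known generalization bounds for Markov samples do not cover this feedback. In this paper, we ask whether the algorithm learns the Bayes rule of the distribution that supplies the candidates. We show that the answer changes at the label noise level $1/(1+e^2)\approx0.119$. With a universal kernel, the time-averaged misclassification error tends to the Bayes risk for every distribution whose noise level is positive and below this threshold, and we give a learning rate. At every higher noise level, there are distributions on which the algorithm keeps a wrong classifier forever with positive probability. We also show that the unusual acceptance rule of the algorithm matters: with the ordinary Metropolis rule, a Gaussian kernel SVM can fail under arbitrarily small noise.**

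***Index Terms*— Consistency, label noise, learning rate, Markov sampling, online support vector machine (SVM) classification.**

## I. Introduction

Online support vector machine (SVM) algorithms process one sample at a time, which makes them suitable for large data sets. For independent samples, Ying and Zhou [2] analyzed the regularized algorithm, and Lin and Zhou [3] obtained learning rates without regularization. Dependent samples have also received much attention. Smale and Zhou [4] studied online regression with Markov sampling. Agarwal and Duchi [5] bounded the generalization error of online algorithms for mixing processes. Roy and Saminger-Platz [6] treated gradient descent along a Markov chain in Hilbert spaces. In these works, the learner has no influence on the samples.

Xu *et al.* [1] proposed to create the dependence deliberately. Their algorithm draws a candidate at random, compares its hinge loss with that of the current sample, and accepts it with a probability resembling the Metropolis rule. On 11 benchmark data sets it had smaller error than random sampling, and related schemes have been developed for batch SVM [7]. However, the bound in [1] is stated for a chain with a fixed transition law, and it measures the error under the stationary distribution of that chain. In the algorithm, the transition law changes with the classifier, and the error of interest is the one under the distribution of the candidates. The classifier may therefore reject the very samples that would correct it. This raises the following question.

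*Does online SVM classification with Markov sampling learn the Bayes rule of the original distribution?*

The general theory of iterate-dependent Markov noise [8] does not settle this. Roy *et al.* [9] require a transition kernel that is Lipschitz in the iterate. Paul and Bhatnagar [10] allow nonsmooth objectives, but assume that the mean update is a subgradient of the objective. For nonconvex problems, both works obtain stationary points in finite dimension. Other authors have shown that uncertainty sampling [11], [12] and selection of the smallest loss [13] amount to descent on a modified objective. The chain of [1] is in general not reversible, no objective is supplied for it, and its transition kernel jumps whenever a sample crosses the margin.

In this paper, we answer the question by identifying a sharp threshold, $1/(1+e^2)$, on the label noise. We are not aware of an earlier consistency theorem or learning rate for this algorithm that accounts for the feedback.

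Section II describes the setting and the algorithm. Section III bounds the misclassification error below the threshold. Section IV shows that the threshold is sharp and that the Metropolis rule has no positive threshold. Section V concludes, and the appendices contain the proofs.

## II. Preliminaries

This section fixes the notation and states the algorithm.

### A. SVM Classification

Let $\mathcal X$ be a compact metric space and let $\rho$ be a Borel probability measure on $\mathcal Z=\mathcal X\times\{-1,1\}$ with marginal $\rho_X$. We write $\rho(\phi)=\int\phi\,d\rho$. Let $K$ be a Mercer kernel with reproducing kernel Hilbert space $\mathcal H_K$. Put $K_x=K(x,\cdot)$ and $\kappa=\sup_x K(x,x)^{1/2}$, so that $\|f\|_\infty\le\kappa\|f\|_K$. The kernel is *universal* if $\mathcal H_K$ is dense in $\mathcal C(\mathcal X)$. Gaussian kernels on compact subsets of $\mathbb R^n$ are universal [14].

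For $z=(x,y)$, the hinge loss is $\ell_f(z)=(1-yf(x))_+$, and $\mathcal E(f)=\rho(\ell_f)$. We call $z$ a *violator* of $f$ if $\ell_f(z)>0$. The misclassification error of a classifier $h$ is $\mathcal R(h)=\rho\{h(x)\ne y\}$, and $f_c$ is the Bayes rule.

A sample is *clean* if $y=f_c(x)$ and *noisy* otherwise. Let $p(x)\le1/2$ be the conditional probability of the noisy label, so that $\mathcal R(f_c)=\int p\,d\rho_X$. The *noise level* of $\rho$ is
$$\bar p=\operatorname{ess\,sup}_x p(x).$$

### B. Online SVM Classification Based on Markov Sampling

Fix $\gamma>0$, a radius $R\in[1,\infty]$, and step sizes $\eta_t=\eta_1t^{-\alpha}$ with $\eta_1>0$ and $0<\alpha<1$. If the current sample has loss $u$ and the candidate has loss $v$, the acceptance probability is
$$a(u,v)=\begin{cases}\min\{1,e^{\gamma(u-v)}\},&u>0,\ v>0\\ e^{-\gamma u},&u>0,\ v=0\\ 1,&u=0.\end{cases}\tag{1}$$

**Algorithm 1** (Xu *et al.* [1], in kernel form)

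- *Step 1:* Set $f_1=0$ and $t=1$, and draw $z_0$ from $\rho$.
- *Step 2:* Draw a candidate $\zeta_t$ from $\rho$, independently of the past.
- *Step 3:* With probability $a(\ell_{f_t}(z_{t-1}),\ell_{f_t}(\zeta_t))$, set $z_t=\zeta_t$. Otherwise set $z_t=z_{t-1}$. Write $z_t=(x_t,y_t)$.
- *Step 4:* Set $b_t=1$ if $\zeta_t$ and $z_t$ are violators of $f_t$, and $b_t=0$ otherwise. Put $\tilde f_{t+1}=f_t+\eta_tb_ty_tK_{x_t}$.
- *Step 5:* Let $f_{t+1}$ be the projection of $\tilde f_{t+1}$ onto $\{\|f\|_K\le R\}$. Increase $t$ by one and return to Step 2.

Under (1), $z_t$ is a violator whenever $\zeta_t$ is, so $b_t$ simply indicates that the candidate is a violator. Also, $\|f_{t+1}-f_t\|_K\le\kappa\eta_t$. We denote the history through iteration $t$ by $\mathcal F_t$.

*Remark 1:* The algorithm is printed in [1] for linear models, with $\gamma=1$, $\eta_t=t^{-1/2}$ and $R=\lambda^{-1/2}$. Two points in it need interpretation. First, it prescribes no new draw after a rejection, so we retain the current sample, as in [15]. Second, we update with the sample that is current *after* the acceptance decision. This makes the algorithm reduce to the classical one when all candidates are accepted, as stated in [1, Remark 2].

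*Definition 1:* The averaged excess misclassification error is
$$\mathcal A_T=\frac1T\sum_{t=1}^TE\big[\mathcal R(\operatorname{sgn}f_t)-\mathcal R(f_c)\big].$$
The algorithm is *consistent* for $\rho$ if $\mathcal A_T\to0$.

Thus $\mathcal A_T$ is the expected excess error of an iterate chosen uniformly from the first $T$.

## III. Estimating Misclassification Error

We first estimate how often a sample is used for an update. For $f\in\mathcal H_K$, define
$$N_f=\rho(e^{-\gamma\ell_f}),\qquad \pi_f(\phi)=\frac{\rho(\phi e^{-\gamma\ell_f})}{N_f},\qquad \nu_f=\rho\{\ell_f=0\}.$$
At each $x$, one label has loss at most $1$ and the other has loss at least $1$. Both have conditional probability at least $p(x)$. Hence
$$N_*:=e^{-\gamma}\mathcal R(f_c)\le N_f\le1,\qquad \nu_f\le1-\mathcal R(f_c).\tag{2}$$
We abbreviate the subscript $f_t$ to $t$. Let $J_t=\mathbf 1\{\ell_t(z_{t-1})=0\}$, and for random variables $X_t$ put
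$$\mathbb S[X_t]=E\sum_{t=1}^T\eta_tX_t,\qquad s_T=\sum_{t=1}^Tt^{-2\alpha}.$$

*Definition 2:* A family $(\phi_f)_{f\in\mathcal H_K}$ of measurable functions on $\mathcal Z$ is *regular*, with constant $L$, if $\|\phi_f\|_\infty\le L$ and $\|\phi_f-\phi_{f'}\|_\infty\le L\|f-f'\|_K$ for all $f,f'$.

*Proposition 1:* Let $\bar p>0$, and let $(\phi_f)$ be regular with constant $L$. The following bounds hold with $C$ depending only on $L,\kappa,\gamma,\eta_1$ and $\mathcal R(f_c)$.

1) If every $\phi_f$ is nonnegative and vanishes where $\ell_f=0$, then
$$\mathbb S[b_t\phi_t(z_t)]\ge\mathbb S[\pi_t(\phi_t)]-Cs_T.\tag{3}$$

2) If every $\phi_f$ is nonnegative, then
$$\mathbb S[\phi_t(z_t)e^{-\gamma\ell_t(z_t)}]\le\mathbb S[\rho(\phi_t)/N_t]+Cs_T.\tag{4}$$

3) Without further conditions,
$$\mathbb S[b_t\phi_t(z_t)]\ge\mathbb S[\pi_t(\phi_t)]-C\,\mathbb S[(J_t+\nu_t)\|\phi_t\|_\infty]-Cs_T.\tag{5}$$

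The proof is in Appendix A. It uses the Poisson equation method [8] and the minorization of the independence Metropolis sampler [16]. To deal with the discontinuity of (1), we solve the Poisson equation of the Metropolis chain and show that its solution satisfies a one-sided inequality for Algorithm 1.

Informally, (3) and (4) say that a violator with loss $v$ receives a weight between $e^{-\gamma v}/N_f$ and $e^{\gamma v}/N_f$. Inside the margin, the losses of the two labels add up to $2$, so the sampler favors the noisy label by a factor of at most $e^{2\gamma}$. This suggests that the clean label prevails when $1-p(x)>e^{2\gamma}p(x)$, that is, when $p(x)$ is less than
$$p_\gamma=\frac1{1+e^{2\gamma}}.$$
The lower weight $e^{-\gamma v}$ is negligible at points that are misclassified with a large margin. We control these points through the times with $J_t=1$, when every candidate is accepted, and obtain our main bound.

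*Theorem 1:* Let $K$ be universal, $0<\bar p<p_\gamma$, and $B\ge1$. There is a constant $C=C(\rho,K,\gamma,\eta_1,\alpha,B)$ such that
$$\mathcal A_T\le C\Big\{\mathcal E(g)-\mathcal E(f_c)+\frac{\|g\|_K^2+s_T}{T^{1-\alpha}}\Big\}\tag{6}$$
for all $T$, all $R$, and all $g\in\mathcal H_K$ with $\|g\|_\infty\le B$ and $\|g\|_K\le R-1$.

To derive a learning rate, we use the regularization error over bounded functions,
$$\mathcal D_B(\lambda)=\inf\big\{\mathcal E(g)-\mathcal E(f_c)+\lambda\|g\|_K^2:\ g\in\mathcal H_K,\ \|g\|_\infty\le B\big\}.$$

*Proposition 2:* Let $K$ be universal, $0<\bar p<p_\gamma$, and $R=\infty$.

1) Algorithm 1 is consistent for every $\eta_1>0$ and $0<\alpha<1$.

2) Suppose that $\mathcal D_B(\lambda)=O(\lambda^\beta)$ for some $B$ and $0<\beta\le1$, and take $\alpha=\beta/(1+\beta)$. Then $\mathcal A_T=O(T^{-\beta/(1+\beta)})$ if $\beta<1$, and $\mathcal A_T=O(T^{-1/2}\ln T)$ if $\beta=1$.

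3) Suppose that $\mathcal E(g)=\mathcal E(f_c)$ for some $g\in\mathcal H_K$, as is the case when $\rho$ has finite support. If $\alpha>1/2$, then $\mathcal R(\operatorname{sgn}f_t)\to\mathcal R(f_c)$ almost surely.

Theorem 1 and Proposition 2 are proved in Appendix B.

For independent samples, Lin and Zhou [3] obtained the exponent $\beta/(1+\beta)$, up to a logarithmic factor. Their result is for the last iterate and has no restriction on $\|g\|_\infty$. Proposition 2 reaches the same exponent for the averaged error although the classifier selects its own samples. In contrast to [1] and [4]–[6], we make no ergodicity or mixing assumption on the samples. In contrast to the nonconvex results of [9] and [10], the conclusion is convergence to the Bayes risk, and the hypothesis space may be infinite dimensional.

## IV. Sharpness of the Threshold and Role of the Acceptance Rule

This section shows that the noise bound in Theorem 1 cannot be raised, and that (1) cannot be replaced by the Metropolis rule.

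### A. Noise Above the Threshold

*Theorem 2:* Let $p_\gamma<p<1/2$ and $K(x_0,x_0)>0$. There is $\delta\in(0,1/2]$ with the following property. If $\rho_X\{x_0\}\ge1-\delta$, $p(x_0)=p$ and $R\ge1/\delta$, then for all $\eta_1>0$ and $0<\alpha<1$,
$$\operatorname{Prob}\{f_c(x_0)f_t(x_0)<0\text{ for all }t\ge2\}>0.$$
On this event, every $f_t$ with $t\ge2$ has excess misclassification error at least $(1-\delta)(1-2p)$.

The proof is in Appendix C. The mechanism is the lock-in familiar from nonlinear urn processes [18]. A universal kernel is positive on the diagonal, so Proposition 2 and Theorem 2 give the following answer to our question.

*Corollary 1:* Let $K$ be universal, $R=\infty$, and $p\in(0,1/2)$ with $p\ne p_\gamma$. Algorithm 1 is consistent for all distributions of noise level $p$ if and only if
$$p<\frac1{1+e^{2\gamma}}.$$

For example, take $\gamma=1$ as in [1]. If the labels of any measurable classifier are flipped at rate $11\%$, the averaged error tends to $11\%$ for every input distribution. If the rate is $12\%$ and there is a single input, then with positive probability the error stays at $88\%$ forever. Theorem 2 is a worst-case statement, and this probability may be small. The corollary also shows how to tune the sampler: noise level $p$ is always tolerated when $\gamma<\frac12\ln\frac{1-p}{p}$.

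### B. Comparison With the Metropolis Rule

The last two cases of (1) depart from the Metropolis rule
$$a_M(u,v)=\min\{1,e^{\gamma(u-v)}\},\qquad u,v\ge0.\tag{7}$$
It is tempting to remove them. For fixed $f$, the chain (7) is reversible with respect to $\pi_f$, and its mean update is a descent step for the negatively tilted risk $-\gamma^{-1}\ln N_f$ of Li *et al.* [19]. However, this simplification destroys consistency.

Let $\mathcal X=[-1,2]$, $K(x,x')=e^{-(x-x')^2}$ and $R=\infty$. For $0<\delta\le1/2$ and $0\le p<1/2$, define $\rho_{\delta,p}$ as follows. With probability $1-\delta$, $x$ is uniform on $[-1,1]$ and $y=\operatorname{sgn}x$. With probability $\delta$, $x=2$, and then $y=1$ with probability $p$. Thus $f_c(2)=-1$ and $\bar p=p$.

*Theorem 3:* Run Algorithm 1 on $\rho_{\delta,p}$ with (7) in place of (1). There is $C=C(\gamma,\eta_1,\alpha)$ such that
$$\operatorname{Prob}\{f_t(2)\to+\infty\}\ge1-C\delta.$$
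In particular, this algorithm is inconsistent for $\delta<1/C$ and every $p\in[0,1/2)$.

The proof is in Appendix D. Sharpening the boundary at $0$ raises the loss of the sample $(2,-1)$ so quickly that, with high probability, it is never accepted. This resembles the missed clusters of active learning [20]. With the rule (1), the algorithm is consistent on the same distributions for all $0<p<p_\gamma$, by Proposition 2.

## V. Conclusion

We studied online SVM classification with Markov sampling, taking into account that the classifier drives the sampler. For the acceptance rule of [1], consistency for all distributions holds at positive noise levels below $1/(1+e^2)$ and fails above that value. With the Metropolis rule and a Gaussian kernel, it fails at every noise level.

Several problems remain open. Our results do not decide the critical case $\bar p=p_\gamma$. They also leave out the noiseless case $\bar p=0$ for the rule (1), where the lower bound on $N_f$ in (2) vanishes. We proved convergence of the last iterate only under the condition in Proposition 2, part 3). Finally, a sampler that redraws until a candidate is accepted is a different process and may have a different threshold.

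## Appendix A

This appendix proves Proposition 1 by means of two lemmas.

*Lemma 1:* If $(U_f)$ is regular with constant $L$, then $|\mathbb S[U_t(z_t)-U_t(z_{t-1})]|\le Cs_T$ with $C=C(L,\kappa,\eta_1)$.

*Proof:* The sum inside the expectation equals
$$\eta_TU_T(z_T)-\eta_1U_1(z_0)+\sum_{t<T}(\eta_tU_t-\eta_{t+1}U_{t+1})(z_t).$$
The $t$th summand has absolute value at most $L(\eta_t-\eta_{t+1})+L\kappa\eta_t^2$, and $s_T\ge1$. ∎

The Metropolis operator acts on bounded measurable functions by
$$M_fH(z)=H(z)+\int a_M(\ell_f(z),\ell_f(\zeta))\,\big(H(\zeta)-H(z)\big)\,d\rho(\zeta).$$

*Lemma 2:* Let $\bar p>0$ and let $(\phi_f)$ be regular. There is a regular family $(U_f)$ such that $H_f=\phi_f+U_f$ satisfies
$$M_fH_f=U_f+\pi_f(\phi_f),\qquad \|\phi_f\|_\infty+\|U_f\|_\infty\le\|\phi_f\|_\infty/N_*.\tag{8}$$
If $\phi_f$ is nonnegative and vanishes where $\ell_f=0$, then so do $U_f$ and $H_f$.

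*Proof:* Put $Q_fH=M_fH-\rho(e^{-\gamma\ell_f}H)=M_fH-N_f\pi_f(H)$. Since $a_M(u,v)\ge e^{-\gamma v}$, the operator $Q_f$ preserves nonnegativity. Since $Q_f1=1-N_f$, its norm is $1-N_f\le1-N_*$. Define
$$H_f=\sum_{j\ge0}Q_f^j\phi_f,\qquad U_f=Q_fH_f.$$
The norm bound in (8) follows. The formula for $Q_f$ gives $\|Q_f-Q_{f'}\|\le5\gamma\kappa\|f-f'\|_K$. By the resolvent identity, $(I-Q_f)^{-1}$ is Lipschitz in $f$ with constant $5\gamma\kappa/N_*^2$. Hence $(H_f)$ and $(U_f)$ are regular.

The function $e^{-\gamma u}a_M(u,v)$ is symmetric in $u$ and $v$, so $\pi_f$ is invariant for $M_f$. Applying $\pi_f$ to $H_f=\phi_f+Q_fH_f$ gives $N_f\pi_f(H_f)=\pi_f(\phi_f)$, which proves the identity in (8).

If $\phi_f\ge0$, then $H_f,U_f\ge0$. If $\ell_f(z)=0$, then $a_M(0,v)=e^{-\gamma v}$ gives $Q_fH(z)=(1-N_f)H(z)$ for every $H$. Thus $H_f(z)=\phi_f(z)/N_f$, and the last assertion follows. ∎

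*Proof of Proposition 1:* Take $U_f,H_f$ from Lemma 2. Put $u=\ell_t(z_{t-1})$, $v=\ell_t(\zeta_t)$, and
$$Y_t=b_t\phi_t(z_t)+U_t(z_t),\qquad Y_t'=a_M(u,v)H_t(\zeta_t)+(1-a_M(u,v))H_t(z_{t-1}).$$
By (8),
$$E[Y_t'\mid\mathcal F_{t-1}]=U_t(z_{t-1})+\pi_t(\phi_t).\tag{9}$$
If $u,v>0$, then $b_t=1$ and $a=a_M$, so $E[Y_t\mid\mathcal F_{t-1},\zeta_t]=Y_t'$.

Assume the hypothesis of part 1). If $v=0$, then $Y_t'=H_t(\zeta_t)=0\le Y_t$. If $u=0<v$, then $H_t(z_{t-1})=0$ and $Y_t=H_t(\zeta_t)\ge Y_t'$. Hence $EY_t\ge EY_t'$, and (9) and Lemma 1 give (3).

For part 3), both $|Y_t|$ and $|Y_t'|$ are at most $\|\phi_t\|_\infty/N_*$. The event $\{uv=0\}$ has conditional probability at most $J_t+\nu_t$. Thus
$$E[Y_t-Y_t'\mid\mathcal F_{t-1}]\ge-2(J_t+\nu_t)\|\phi_t\|_\infty/N_*,$$
and (5) follows in the same way.

For part 2), note that $a(u,v)\ge e^{-\gamma u}e^{-\gamma v}$ in all three cases of (1). The conditional probability of acceptance is therefore at least $e^{-\gamma u}N_t$. Since $\phi_t\ge0$,
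$$E\Big[\frac{\phi_t(z_t)-\phi_t(z_{t-1})}{N_t}\,\Big|\,\mathcal F_{t-1}\Big]\le\frac{\rho(\phi_t)}{N_t}-\phi_t(z_{t-1})e^{-\gamma\ell_t(z_{t-1})}.$$
Apply $\mathbb S$, and use Lemma 1 for the regular families $\phi_f/N_f$ and $\phi_fe^{-\gamma\ell_f}$. This gives (4). ∎

## Appendix B

This appendix proves Theorem 1 and Proposition 2. Here $c$ and $C$ denote positive constants that depend only on $\rho,K,\gamma,\eta_1,\alpha,B$.

Fix a $C^2$ function $\psi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1/2,\infty)$. Fix a $C^2$ function $\sigma$ such that $\sigma,\sigma',\sigma''$ are bounded and $\sigma'(s)=e^{\gamma(s-1)}$ for $s\le1$. Define
$$\Phi_f=\int\psi(f_cf)\,d\rho_X,\qquad \Psi_f=\int\sigma(yf(x))\,d\rho,\qquad w_f=\rho_X\{-1\le f_cf\le1/2\}.$$
Both $\Phi$ and $\Psi$ are bounded on $\mathcal H_K$ and have bounded Lipschitz gradients. Moreover,
$$\mathcal R(\operatorname{sgn}f)-\mathcal R(f_c)\le\Phi_f\le1,\qquad \|\nabla\Phi_f\|_K\le Cw_f.\tag{10}$$
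The gradient of $\Psi$ is $D_f=\int\sigma'(yf(x))\,yK_x\,d\rho$. Note that $\sigma'(yf(x))=e^{-\gamma\ell_f(z)}$ on violators, which have total mass $1-\nu_f$.

*Lemma 3:* Under the assumptions of Theorem 1, $\|D_f\|_K^2+\nu_f+w_f\ge c$ for all $f\in\mathcal H_K$.

*Proof:* Let $N_f'$ be the integral of $e^{-\gamma\ell_f}$ over the noisy samples. We split it according to the value of $f_cf$.

- Where $f_cf\ge0$, the noisy label has the larger loss, so the contribution is at most $\bar pN_f$.
- Where $-1<f_cf<0$, the contribution is at most $w_f$.
- Where $f_cf\le-1$, the noisy label has loss zero, so the contribution is at most $\nu_f$.

Therefore
$$\int\sigma'(yf(x))\,yf_c(x)\,d\rho\ge N_f-2N_f'-C\nu_f\ge(1-2\bar p)N_*-C(\nu_f+w_f).$$
By universality, there is $h\in\mathcal H_K$, independent of $f$, with $\|\sigma'\|_\infty\|h-f_c\|_{L^1(\rho_X)}\le(1-2\bar p)N_*/2$. Then
$$\|D_f\|_K\|h\|_K\ge\langle D_f,h\rangle_K\ge\tfrac12(1-2\bar p)N_*-C(\nu_f+w_f).$$
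So at least one of $\nu_f+w_f$ and $\|D_f\|_K$ exceeds a positive constant. ∎

*Proof of Theorem 1:* Put
$$\Delta=\|g\|_K^2+s_T+T^{1-\alpha}\big(\mathcal E(g)-\mathcal E(f_c)\big).$$
We shall prove that
$$\mathbb S[\Phi_t]\le C\Delta.\tag{11}$$
By (10), $\mathcal A_T\le\mathbb S[\Phi_t]/(T\eta_T)$, so (11) implies (6). The argument has three steps.

*Step 1: Helpful updates outweigh harmful ones.* Let $\omega_t=\|\tilde f_{t+1}-f_{t+1}\|_K$. The projection decreases the squared distance to $g$ by at least $2\omega_t(R-\|g\|_K)\ge2\omega_t$ when it is active. The standard expansion for online gradient descent [17] therefore gives
$$\|f_{t+1}-g\|_K^2+2\omega_t\le\|f_t-g\|_K^2-2\eta_tb_t(\ell_t-\ell_g)(z_t)+\kappa^2\eta_t^2.$$
Summing, we obtain
$$\mathbb S[b_t(\ell_t-\ell_g)(z_t)]+E\sum_{t\le T}\omega_t\le C\Delta.\tag{12}$$

Let $\ell_c$ be the hinge loss of $f_c$, which is $0$ on clean samples and $2$ on noisy ones. Define
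$$G_f=\min\{3,(\ell_f-\ell_c)_+\},\qquad A_f=(\ell_c-\ell_f)_+,\qquad \Gamma=(\ell_g-\ell_c)_+\le B+1.$$
If $\ell_f>B+6$, then $\ell_f-\ell_c\ge3+\Gamma$. Hence, everywhere on $\mathcal Z$,
$$\ell_f-\ell_g\ge G_f-A_f-e^{\gamma(B+6)}\,\Gamma e^{-\gamma\ell_f}.\tag{13}$$

We first bound the last term. Fix $x$ and let $m=f_c(x)g(x)$. If $m\le1$, the conditional mean of $\Gamma$ is $(1-p(x))(1-m)$, and that of $\ell_g-\ell_c$ is at least $(1-2p(x))(1-m)$. If $m>1$, both means equal $p(x)(m-1)$. Thus $\rho(\Gamma)\le(\mathcal E(g)-\mathcal E(f_c))/(1-2\bar p)$. Applying (4) to the constant family $\Gamma$ gives
$$\mathbb S[\Gamma(z_t)e^{-\gamma\ell_t(z_t)}]\le C\Delta.\tag{14}$$

To bound $A_f$, consider the regular family
$$\phi_f(x,y)=\mathbf 1\{y\ne f_c(x)\}\,e^{2\gamma}\,G_f(x,-y)\,e^{-\gamma\ell_f(x,-y)}.$$
A violator $z=(x,y)$ with $A_f(z)>0$ is noisy and has $0<\ell_f(z)<2$. For such $z$,
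$$G_f(x,-y)=\ell_f(x,-y)=2-\ell_f(z)=A_f(z).$$
Hence $A_f\le\phi_fe^{-\gamma\ell_f}$ on all violators. Comparing the conditional probabilities of the two labels gives
$$\frac{\rho(\phi_f)}{N_f}\le\theta\,\pi_f(G_f),\qquad\theta:=\frac{e^{2\gamma}\bar p}{1-\bar p}<1.$$
The family $(G_f)$ satisfies the hypothesis of (3). Using (4) and then (3), we get
$$\mathbb S[b_tA_t(z_t)]\le\theta\,\mathbb S[\pi_t(G_t)]+Cs_T\le\theta\,\mathbb S[b_tG_t(z_t)]+Cs_T.$$
Since $\theta<1$, this inequality and (12)–(14) yield
$$\mathbb S[b_tG_t(z_t)]+E\sum_{t\le T}\omega_t\le C\Delta.\tag{15}$$

*Step 2: Times when samples of zero loss are available.* We claim that
$$\mathbb S[w_t]+\mathbb S[J_t\Phi_t]+\mathbb S[\nu_t\Phi_t]\le C\Delta.\tag{16}$$
Where $f_cf\le1/2$, the clean label has $G_f\ge1/2$ and conditional probability at least $1/2$. If also $f_cf\ge-1$, its loss is at most $2$. Thus
$$w_f\le4e^{2\gamma}\pi_f(G_f),\qquad\Phi_f\le4\rho(G_f).$$
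The first inequality, together with (3) and (15), bounds $\mathbb S[w_t]$. When $J_t=1$, the candidate is always accepted, so $E[b_tG_t(z_t)\mid\mathcal F_{t-1}]\ge J_t\rho(G_t)$. The second inequality and (15) then bound $\mathbb S[J_t\Phi_t]$.

For the third term, let $I_t=\mathbf 1\{\ell_t(z_{t-1})>3\}$. Then $I_1=0$ and
$$I_{t+1}\le b_tG_t(z_t)+(1-b_t)I_t.$$
To see this, suppose that $I_{t+1}=1$. If $b_t=1$, then $y_tf_{t+1}(x_t)<-2$ implies $y_tf_t(x_t)\le y_t\tilde f_{t+1}(x_t)<-2$, so $G_t(z_t)\ge1$. If $b_t=0$, then $f_{t+1}=f_t$ and the candidate has loss zero. It must have been rejected, so $I_t=1$.

By (2), $E[1-b_t\mid\mathcal F_{t-1}]=\nu_t\le1-\mathcal R(f_c)$. Since the step sizes decrease,
$$\mathbb S[I_t]\le\mathbb S[b_tG_t(z_t)]+(1-\mathcal R(f_c))\,\mathbb S[I_t],$$
and hence $\mathbb S[I_t]\le C\Delta$.

If $I_t=0$, a candidate of loss zero is drawn and accepted with conditional probability at least $e^{-3\gamma}\nu_t$. In that case $f_{t+1}=f_t$ and $J_{t+1}=1$. Therefore
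$$E[\nu_t\Phi_t]\le EI_t+e^{3\gamma}E[J_{t+1}\Phi_{t+1}].$$
Multiplying by $\eta_t\le2\eta_{t+1}$ and summing proves (16).

*Step 3: The remaining times.* Consider the bounded potential $V_f=\Phi_f\Psi_f$ and the regular family
$$\chi_f(x,y)=\Phi_f\,yD_f(x),\qquad\|\chi_f\|_\infty\le C\Phi_f.$$
The gradient $\nabla V_f=\Phi_fD_f+\Psi_f\nabla\Phi_f$ is bounded and Lipschitz. By Taylor's formula and (10),
$$V_{t+1}-V_t\ge\eta_tb_t\chi_t(z_t)-C(\eta_tw_t+\eta_t^2+\omega_t).$$
Summing and using (15) and (16), we get $\mathbb S[b_t\chi_t(z_t)]\le C\Delta$. Then (5) and (16) give $\mathbb S[\pi_t(\chi_t)]\le C\Delta$.

On the other hand, $\int\sigma'(yf(x))\,yD_f(x)\,d\rho=\|D_f\|_K^2$. Hence, by (2),
$$\pi_f(\chi_f)\ge\frac{\Phi_f}{N_f}\big(\|D_f\|_K^2-C\nu_f\big)\ge\Phi_f\|D_f\|_K^2-C\nu_f\Phi_f.$$
It follows that $\mathbb S[\Phi_t\|D_t\|_K^2]\le C\Delta$. Finally, Lemma 3 gives
$$c\,\Phi_f\le\Phi_f\|D_f\|_K^2+\nu_f\Phi_f+w_f.$$
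Together with (16), this proves (11). ∎

*Proof of Proposition 2:* For part 1), approximate $f_c$ in $L^1(\rho_X)$ by a continuous function with values in $[-1,1]$, and approximate that function uniformly by $g\in\mathcal H_K$. In this way $\mathcal E(g)-\mathcal E(f_c)$ can be made arbitrarily small with $\|g\|_\infty\le2$. Since $T^{\alpha-1}s_T\to0$, (6) gives $\mathcal A_T\to0$.

For part 2), taking the infimum over $g$ in (6) gives $\mathcal A_T\le C\{\mathcal D_B(T^{\alpha-1})+T^{\alpha-1}s_T\}$. Now substitute $\alpha=\beta/(1+\beta)$.

For part 3), $\Delta$ is bounded in $T$, so (11) gives $\sum_t\eta_t\Phi_t<\infty$ almost surely. Since $|\Phi_{t+1}^2-\Phi_t^2|\le C\eta_t(\Phi_t+\Phi_{t+1})$, the sequence $\Phi_t^2$ converges. Its limit is zero because $\sum_t\eta_t=\infty$, and (10) applies. If $\rho$ has finite support, universality provides $g\in\mathcal H_K$ equal to $f_c$ on the support of $\rho_X$. ∎

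## Appendix C

*Proof of Theorem 2:* By symmetry, assume that $f_c(x_0)=1$. Write
$$z^\pm=(x_0,\pm1),\quad m_t=f_t(x_0),\quad k=K(x_0,x_0),\quad q=1-p,\quad W=\kappa^2/k.$$
Since $qe^{-2\gamma}<p$, we can choose $a_0\in(0,1)$ and $c_1>0$ with
$$\frac1p<2+c_1<\frac{e^{2\gamma a_0}}q.$$
Put $\mu=(1-a_0)/3$ and $c_2=c_1+4e^{2\gamma}(W+1)$. Define $U(z^-)=0$, $U(z^+)=c_1$, and $U=c_2$ elsewhere. Let
$$\xi_t=\frac{m_{t+1}-m_t}{k\eta_t}+U(z_t)-U(z_{t-1}),\qquad|\xi_t|\le L:=W+c_2.$$
Take $n$ so large that $\kappa^2\eta_n\le\mu$ and $kc_2\eta_n\le\mu$.

*Step 1: Negative drift.* Suppose that $t\ge n$ and $-1<m_t\le-a_0$. Both $z^+$ and $z^-$ are violators, and
$$\ell_t(z^-)+2a_0\le\ell_t(z^+)<2.$$
We first compute the conditional mean of $\xi_t$ without the projection.

- If $z_{t-1}=z^+$ and the candidate has input $x_0$, it is accepted. The mean is $q-p(1+c_1)=1-p(2+c_1)<0$.
- If $z_{t-1}=z^-$ and the candidate has input $x_0$, then $z_t=z^+$ with probability at most $qe^{-2\gamma a_0}$. The mean is at most $qe^{-2\gamma a_0}(2+c_1)-1<0$.
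- If $z_{t-1}\notin\{z^+,z^-\}$, then $U$ cannot increase, and $z_t=z^+$ with probability at least $(1-\delta)qe^{-2\gamma}\ge e^{-2\gamma}/4$. The mean is at most $W-(W+1)=-1$.

In the first two cases, a candidate with another input occurs with probability at most $\delta$. Since $|\tilde f_{t+1}(x_0)|\le2$, the projection changes $\xi_t$ by at most $2\kappa/(kR)\le2\kappa\delta/k$. We may therefore fix $\delta\le\min\{1/2,\sqrt k\}$ and $c_0\in(0,1]$, depending only on $p,\gamma,k,\kappa$, such that
$$E[\xi_t\mid\mathcal F_{t-1}]\le-c_0\quad\text{whenever }t\ge n\text{ and }-1<m_t\le-a_0.\tag{17}$$

*Step 2: Escape is unlikely.* For $s\ge n$, let $\tau$ be the first $t\ge s$ with $m_t\notin(-1,-a_0]$. Let $E_s$ be the event that $m_s\le-1+\mu$, $\tau<\infty$ and $m_\tau>-a_0$. Since $0\le U\le c_2$ and the step sizes decrease, summation by parts shows that on $E_s$,
$$k\sum_{t=s}^{\tau-1}\eta_t\xi_t\ge m_\tau-m_s-kc_2\eta_s\ge\mu.$$
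Put $\lambda=c_0/L^2$. By (17) and the inequality $e^x\le1+x+x^2$ for $|x|\le1$, the process $\exp(\lambda\sum_{t=s}^{j-1}\eta_t\xi_t/\eta_s)$, stopped at $j=\tau$, is a supermartingale. Hence
$$\operatorname{Prob}\{E_s\mid\mathcal F_{n-1}\}\le\exp\{-\lambda\mu/(k\eta_s)\}.$$
For large $n$, these bounds sum to less than $1/2$ over $s\ge n$.

Suppose that $m_n\le-1$ and that $m_t$ first exceeds $-a_0$ at a later time $t$. Then $E_s$ occurs, where $s-1$ is the last time before $t$ with $m_{s-1}\le-1$. So, given any history with $m_n\le-1$, the probability that $m_t\le-a_0$ for all $t\ge n$ is at least $1/2$.

*Step 3: Entering the trap.* With positive probability, $z_0=\zeta_1=\dots=\zeta_{n-1}=z^-$. On this event, for $t<n$, we have $m_{t+1}=\max\{m_t-k\eta_t,-R\sqrt k\}$ if $m_t>-1$, and $m_{t+1}=m_t$ otherwise. Since $R\sqrt k\ge1$ and $\sum_t\eta_t=\infty$, we get $m_n\le-1$ for large $n$, and $m_t<0$ for $2\le t\le n$. Step 2 completes the proof. ∎

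## Appendix D

*Proof of Theorem 3:* Here constants depend only on $\gamma,\eta_1,\alpha$. Let $z^*=(2,-1)$. Consider a modified process in which $z_0$ is conditioned to differ from $z^*$ and the candidate $z^*$ is always rejected. All its samples satisfy $y_t=\operatorname{sgn}x_t$. Steps 1 and 2 concern this process.

*Step 1: Shape of the iterates.* Put
$$h_t(x)=e^{x^2}f_t(x)=\sum_{s<t}\eta_sb_sy_se^{2xx_s-x_s^2},\qquad W_t=\sum_{s<t}\eta_sb_s|x_s|.$$
Since $y_sx_s=|x_s|$ and the exponent lies in $[-9,4]$,
$$2e^{-9}W_t\le h_t'(x)\le2e^4W_t\qquad(x\in\mathcal X).\tag{18}$$
An update with label $1$ requires $f_t(x_t)<1$, so that $h_t(0)\le h_t(x_t)<e^4$. It raises $h_t(0)$ by at most $\eta_1$. The symmetric statement holds for label $-1$. By induction, $|h_t(0)|\le C_1:=e^4+\eta_1$.

As $h_t$ is nondecreasing, every sample $(x,\operatorname{sgn}x)$ has loss at most $1+C_1$. Such a candidate is therefore accepted with probability at least $e^{-\gamma(1+C_1)}$. By (18), we also have
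$$f_t(2)\ge cW_t-C.\tag{19}$$

*Step 2: Growth of $W_t$.* Let $\epsilon=(1-\alpha)/4$. Fix $t$ and put $r=e^{-4}t^{-\epsilon}/4$. Suppose that $s<t$ and $W_s\le t^\epsilon$. By (18), $|h_s(x)-h_s(0)|\le1/2$ for $|x|\le r$. If $h_s(0)\ge0$, all samples with $x\in[-r,-r/2]$ are violators. Otherwise, all samples with $x\in[r/2,r]$ are violators.

Thus, with conditional probability at least $ct^{-\epsilon}$, we have $W_{s+1}-W_s\ge\eta_tr/2$. Let $n_t$ be the number of indices $s<t$ with such an increase. Since $W_s$ is nondecreasing, successive conditioning gives
$$E\big[e^{-n_t}\mathbf 1\{W_t\le t^\epsilon\}\big]\le(1-ct^{-\epsilon}/2)^{t-1}.$$
On $\{W_t\le t^\epsilon\}$, we have $n_t\le Ct^{\alpha+2\epsilon}=Ct^{1-2\epsilon}$. Hence
$$\operatorname{Prob}\{W_t\le t^\epsilon\}\le\exp\{Ct^{1-2\epsilon}-c(t-1)t^{-\epsilon}/2\}.\tag{20}$$
The right side is summable. By the Borel–Cantelli lemma and (19), $f_t(2)\to+\infty$ almost surely in the modified process.

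*Step 3: Coupling.* Couple the initial samples so that they agree unless the true one is $z^*$. Use the same candidates and the same uniform variables for the acceptance decisions. If the initial samples agree, the two processes coincide until the true process accepts $z^*$. The current loss is at most $1+C_1$, and $\ell_t(z^*)\ge1+f_t(2)$. By (19) and (20), the probability that the processes ever differ is at most
$$\delta+\delta\sum_{t\ge1}E\min\{1,Ce^{-cW_t}\}\le\delta+\delta\sum_{t\ge1}\big(\operatorname{Prob}\{W_t\le t^\epsilon\}+Ce^{-ct^\epsilon}\big)\le C\delta,$$
where the expectations refer to the modified process. This proves the stated bound. When $f_t(2)\to+\infty$, the excess misclassification error is eventually at least $\delta(1-2p)$, which gives the inconsistency. ∎
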